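# The Best Asymptotic Residual of the Dissipative Proximal Method with Nondecreasing Parameters

Claude

*Autonomous unpublished manuscript*

We determine how small the residual of the dissipative proximal method of Maingé and Moudafi can be made in $N$ steps. The method starts from rest and uses a constant proximal step. Its other parameters may be tuned to $N$ within the scope of the convergence theorem, which requires a nondecreasing sequence $(\theta_n)$. For maximal monotone operators in Hilbert spaces, the best normalized worst-case residual is asymptotic to $\sqrt{27/(2e)}\,\sqrt{\log\log N}/N$. For linear operators it is asymptotically half as large. Hence no such tuning attains the order $1/N$, which a decreasing sequence $(\theta_n)$ does attain.

*Keywords:* Monotone operators; dissipative proximal method; worst-case residual; lower bounds

*2020 Mathematics Subject Classification:* Primary 47H05, 65K10; Secondary 90C25, 90C60

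## 1. Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space with norm $|\cdot|$, let $A$ be a maximal monotone operator on $\mathcal H$, and write $J^A_\lambda=(I+\lambda A)^{-1}$. We assume that the inclusion

$$(\mathcal P)\qquad 0\in A(x)$$

has a solution. By discretizing the system

$$\dot x+\beta\nabla\phi(x)+ax+by=0,\qquad \dot y+ax+by=0 \tag{1}$$

of Alvarez, Attouch, Bolte and Redont [2], Maingé and Moudafi [10] obtained the Dissipative Proximal Method (DPM):

$$\left[\begin{array}{l} x_{n+1}=J^A_{\lambda_n}\big(x_n-\theta_n(\alpha x_n+\gamma y_n)\big),\\[2pt] y_{n+1}=(1-\gamma)y_n-\alpha\big(\mu x_{n+1}+(1-\mu)x_n\big).\end{array}\right. \tag{2}$$

It contains the proximal point algorithm [12] and the inertial proximal method [1]. Theorem 2.4 of [10] provides, for all $\alpha\in\mathbb R$, $\gamma\in(0,2)$ and $\mu\in[0,1]$, a constant $\theta>0$ with the following property. If $(\theta_n)$ is nondecreasing in $(0,\theta)$ and $\liminf\lambda_n>0$, then from any initial pair the increments of $(x_n,y_n)$ tend to zero, $\operatorname{dist}(0,A(x_n))\to0$, and $(x_n)$ converges weakly to a solution. No rate is given.

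To discuss rates we impose

$$\lambda_n=1,\qquad \alpha x_0+\gamma y_0=0,\qquad \operatorname{dist}(x_0,A^{-1}(0))\le1. \tag{3}$$

Any constant step and any initial distance reduce to this case by scaling. The middle condition means that the method starts from rest, so that it does not move when $x_0$ is a solution.

With this normalization, the exact worst-case residual of the proximal point algorithm, found by Gu and Yang [7], is asymptotic to $(eN)^{-1/2}$. The accelerated methods of Kim [8] and Lieder [9] achieve $1/N$. Park and Ryu [11] proved that no deterministic method does better in large dimension, and Yoon, Kim, Suh and Ryu [13] found further optimal methods. Halpern's iteration with a constant weight tuned to $N$ achieves $O(\log N/N)$, see Diakonikolas [5, Lemma 1]; it is a limiting case of (2) as $\gamma\to0$. These results place the best residual of (DPM) between the orders $1/N$ and $\log N/N$. The lower bounds for stationary methods in [3, 6] do not decide the matter, since they concern explicit methods whose coefficients depend neither on $n$ nor on $N$.

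Our aim is to close this gap, constant included. Call $\mathcal S=(\alpha,\gamma,\mu,(\theta_n))$ *admissible* if $\gamma\in(0,2)$, $\mu\in[0,1]$, and $(\theta_n)$ is nondecreasing in $(0,\theta)$ for some $\theta$ having the property quoted above. Every such $\theta$ is allowed, not only the one produced by the proof in [10]. Let $R_N(\mathcal S)$ be the supremum of $\operatorname{dist}(0,A(x_N))$ over all $\mathcal H$, $A$ and initial data satisfying (3). Let $R_N^{\rm lin}(\mathcal S)$ be the same supremum over operators with linear graph. We prove that, with infima over admissible $\mathcal S$,

$$\inf_{\mathcal S}R_N(\mathcal S)\sim\sqrt{\frac{27}{2e}}\,\frac{\sqrt{\log\log N}}{N},\qquad \inf_{\mathcal S}R^{\rm lin}_N(\mathcal S)\sim\sqrt{\frac{27}{8e}}\,\frac{\sqrt{\log\log N}}{N}. \tag{4}$$

The lower bounds come from examples in the plane. A fast rotation forces the coupling between the two variables to become strong by time $N$. A large multiple of the identity then forces $\gamma N\ge(1-o(1))\log\log N$, and for such $\gamma$ a slow rotation is damped too weakly. The factor $2$ between the two constants is due to a linear objective on a parabolic region, which forces the coupling to start growing early.

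We first rewrite the method. Put $d_n=x_{n+1}-x_n$ and $c=\alpha(1-\gamma\mu)$. The vectors $u_n=\alpha x_n+\gamma y_n$ satisfy $u_{n+1}=(1-\gamma)u_n+cd_n$. Under (3) we therefore have $u_n=cv_n$, where $v_0=0$ and $v_{n+1}=(1-\gamma)v_n+d_n$. With $w_n=x_n-v_n$, $k_n=c\theta_n$ and $J=J_1^A$, scheme (2) becomes

$$z_n=(1-k_n)x_n+k_nw_n,\qquad x_{n+1}=Jz_n,\qquad w_{n+1}=(1-\gamma)w_n+\gamma x_n, \tag{5}$$

with $w_0=x_0$. For admissible $\mathcal S$, the $k_n$ have constant sign and $(|k_n|)$ is nondecreasing. Setting $g_{n+1}=z_n-x_{n+1}\in A(x_{n+1})$ and $s_n=1-\gamma-k_n$, we have

$$g_{n+1}=-d_n-k_nv_n,\qquad v_{n+1}=s_nv_n-g_{n+1},\qquad w_{n+1}=w_n+\gamma v_n. \tag{6}$$

Even when $A$ is multivalued,

$$|g_N|\le R_N(\mathcal S). \tag{7}$$

Indeed, (7) holds for the Yosida approximations of $A$, which are single-valued and have the same zeroes. Their resolvents are nonexpansive and converge pointwise to $J$, so the inequality passes to the limit.

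From now on we write

$$L=\log\log N,\qquad \Gamma=\gamma N.$$

## 2. Asymptotic lower bounds

We identify $\mathbb R^2$ with $\mathbb C$ and write $A=a$ for multiplication by $a$. This operator is maximal monotone when $\operatorname{Re}a\ge0$. The first lemma locates the admissible parameters.

**Lemma 2.1.** *If $\mathcal S$ is admissible, then $-\gamma^2/(2+\gamma)\le k_n\le2-\gamma$ for all $n$. In particular, $-1\le s_n\le1-\gamma/2$.*

*Proof.* Fix $k=k_n$; we may assume $k\ne0$. The constant sequence with value $\theta_n$ is also admissible, and any $v_0$ can be obtained by choosing $y_0$. Hence (5) with constant coefficient $k$ produces a bounded sequence $(x_j)$ from every initial pair. Put $r=1-\gamma$, $s=r-k$ and

$$H(\zeta)=\frac{(\zeta-1)(\zeta-s)}{\zeta(\zeta-r)}.$$

If $|\zeta|>1$ and $\operatorname{Re}H(\zeta)\le0$, then $x_j=\zeta^j$, $v_j=\zeta^j(\zeta-1)/(\zeta-r)$ is an unbounded solution for $A=-H(\zeta)$. Thus $\operatorname{Re}H>0$ on $\{|\zeta|>1\}$. This gives $|s|\le1$ and, by continuity,

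$$0\le|e^{it}-r|^2\operatorname{Re}H(e^{it})=(1-\cos t)\big(1+r+rs-s(1+2\cos t)\big).$$

Dividing by $1-\cos t$ and letting $t\to0$ yields $s\le(2-\gamma)/(2+\gamma)$. The assertions follow. □

In the rest of this section, $N$ tends to infinity along a sequence of integers, and $\mathcal S$ is an admissible choice depending on $N$ such that

$$NR^{\rm lin}_N(\mathcal S)\le3\sqrt L. \tag{8}$$

All statements are meant for large $N$. In the linear examples we take $x_0=1$. For $A=i\omega$ with $\omega>0$, (6) gives

$$v_{n+1}=s_nv_n-i\omega w_{n+1}-i\omega v_{n+1}. \tag{9}$$

**Lemma 2.2.** *Under (8), $\Gamma\le\sqrt{\log N}$.*

*Proof.* Suppose that $\Gamma>e^{L/2}$ along a subsequence. For $-1\le s\le1-\gamma/2$, the map $b\mapsto sb+1$ preserves the interval $[1-2/\gamma,\,2/\gamma]$, which contains $0$ and $1$. By Lemma 2.1, the numbers defined by $b_0=0$, $b_{n+1}=s_nb_n+1$ therefore have modulus at most $2/\gamma$. So do all the sums $1+s_j+s_js_{j+1}+\dots+s_j\cdots s_l$.

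Take $A=i\omega$ with $\omega=4\sqrt L/N$, and put $\xi_n=v_n+i\omega b_nw_n$. By (9),

$$\xi_{n+1}=s_n\xi_n+i\omega\gamma s_nb_nv_n-i\omega v_{n+1}.$$

Let $Y_n=|w_n|+\gamma|\xi_n|/\omega$. Then $\gamma|v_n|\le2\omega Y_n$ and

$$Y_{n+1}\le Y_n+3\gamma|v_n|+\gamma|v_{n+1}|\le(1+6\omega)Y_n+2\omega Y_{n+1}.$$

Since $Y_0=1$, we obtain $Y_n\le Y:=e^{40\sqrt L}$ for $n\le N$.

Next, $P_n=\operatorname{Re}(v_n\bar w_n)$ satisfies $P_0=0$ and $P_{n+1}=s_nP_n+f_n$, where

$$|f_n|\le\gamma|v_n|^2+\omega|v_{n+1}||w_{n+1}|\le6\omega^2Y^2/\gamma.$$

The bound on the sums of products gives $|\sum_{n<N}P_n|\le12N\omega^2Y^2/\gamma^2$. Hence

$$\big||w_N|^2-1\big|=\Big|\sum_{n<N}\big(2\gamma P_n+\gamma^2|v_n|^2\big)\Big|\le\frac{32N\omega^2Y^2}{\gamma}=\frac{512LY^2}{\Gamma}\to0.$$

Also $|v_N|\le8\sqrt L\,Y/\Gamma\to0$. Thus $|x_N|\to1$ and $N|Ax_N|\sim4\sqrt L$, contrary to (8). □

**Lemma 2.3.** *Under (8), all $k_n$ are positive, and*

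$$\frac{\log N}{10N}\le k_{N-1}\le N^{-1+o(1)},\qquad \Gamma\ge L-O(\log L).$$

*Proof.* Put $\bar k=|k_{N-1}|$. Take $A=a$ and let $a\to+\infty$, with $N$ fixed. Then $x_n\to0$ and $w_n\to(1-\gamma)^{n-1}$ for $n\ge1$, so $g_N\to k_{N-1}(1-\gamma)^{N-2}$. Since $N\gamma^2\to0$ by Lemma 2.2, (8) gives

$$N\bar k\,e^{-\Gamma}\le4\sqrt L. \tag{10}$$

In particular, $\bar k\le N^{-1+o(1)}$.

Suppose that $N\bar k\le\frac1{10}\log N$, and take $A=i\omega$ with $\omega=N^{-1/2}$. By (5), $\max(|x_n|,|w_n|)\le(1+2\bar k)^n\le N^{1/5}$ for $n\le N$. Moreover,

$$(1+i\omega)d_n=z_n-z_{n-1}=(1-k_n)d_{n-1}-\big((1-\gamma)k_n-k_{n-1}\big)v_{n-1}.$$

The monotonicity of $(k_n)$ gives $\sum_{n=1}^{N-1}|(1-\gamma)k_n-k_{n-1}|\le(1+\Gamma)\bar k$. Since $|d_0|=\omega/|1+i\omega|$, we get

$$|g_N|\ge|d_{N-1}|-\bar k|v_{N-1}|\ge\frac{\omega(1-\bar k)^N}{(1+\omega^2)^{N/2}}-2N^{1/5}(2+\Gamma)\bar k\ge N^{-3/5-o(1)}.$$

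This contradicts (8), so $N\bar k>\frac1{10}\log N$. Negative coefficients are now excluded, because Lemma 2.1 would give $N\bar k\le N\gamma^2\to0$. The bound on $\Gamma$ follows from (10). □

The damping of slow rotations is governed by

$$\pi_n=\frac{\gamma}{\gamma+k_n},\qquad \mathcal I=\frac1N\sum_{n<N}\pi_n^2(1-\pi_n).$$

The sequence $(\pi_n)$ is nonincreasing in $(0,1)$, and $\mathcal I\le4/27$.

**Lemma 2.4.** *Under (8), for every fixed $u>0$,*

$$NR_N^{\rm lin}(\mathcal S)\ge(1+o(1))\,u\sqrt\Gamma\,e^{-u^2\mathcal I}.$$

*Proof.* Put $\varepsilon=u/\sqrt\Gamma$, so that $\varepsilon\to0$ and $N\gamma\varepsilon^2=u^2$. Take $A=i\omega$ with $\omega=\gamma\varepsilon$. By (9), the ratios $\rho_n=v_n/w_n$ satisfy $\rho_0=0$ and

$$w_{n+1}=(1+\gamma\rho_n)w_n,\qquad (1+i\omega)\rho_{n+1}=\frac{s_n\rho_n}{1+\gamma\rho_n}-i\omega.$$

For $n<N$ we have $0\le s_n\le1-\gamma$, and $s_n\to1$ uniformly. Once $\varepsilon\le1/4$, induction shows that $w_n\neq0$ and $|\rho_n|\le2\varepsilon$ for $n\le N$. We may thus write

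$$\rho_{n+1}=s_n\rho_n-i\omega-Q_n,\qquad Q_n=\frac{s_n\gamma\rho_n^2}{1+\gamma\rho_n}+i\omega\rho_{n+1}=O(\gamma\varepsilon^2). \tag{11}$$

Let $\delta_n=\rho_n+i\varepsilon\pi_n$. Since $\pi_n(1-s_n)=\gamma$, (11) yields

$$|\delta_{n+1}|\le(1-\gamma)|\delta_n|+\varepsilon(\pi_n-\pi_{n+1})+O(\gamma\varepsilon^2).$$

Summation gives $\gamma\sum_{n<N}|\delta_n|=O(1)$. By (11) we also have $\rho_{n+1}-\rho_n=o(\varepsilon)$ uniformly, whence

$$Q_n=\gamma(\rho_n^2+i\varepsilon\rho_n)+o(\gamma\varepsilon^2)=\gamma\varepsilon^2\pi_n(1-\pi_n)+O(\gamma\varepsilon|\delta_n|)+o(\gamma\varepsilon^2).$$

Multiplying (11) by $\pi_n$, we find

$$\gamma\rho_n=-\pi_n(\rho_{n+1}-\rho_n)-i\omega\pi_n-\pi_nQ_n.$$

As $(\pi_n)$ is monotone, summation by parts gives $\sum_{n<N}\pi_n(\rho_{n+1}-\rho_n)=O(\varepsilon)$. Therefore

$$\log|w_N|=\operatorname{Re}\sum_{n<N}\gamma\rho_n+O(N\gamma^2\varepsilon^2)=-u^2\mathcal I+o(1).$$

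Finally, $N|Ax_N|=u\sqrt\Gamma\,|1+\rho_N|\,|w_N|$. □

The choice $u^2=27/8$ gives

$$\big(NR_N^{\rm lin}(\mathcal S)\big)^2\ge(1+o(1))\frac{27}{8e}\,\Gamma, \tag{12}$$

so that $\Gamma\le8L$ by (8). The next lemma is the only place where a nonlinear example is needed.

**Lemma 2.5.** *If $NR_N(\mathcal S)\le3\sqrt L$, then $\mathcal I\le\frac4{27}(1-L/\Gamma)+o(1)$.*

*Proof.* Let $m$ be the number of indices $n\le N-2$ with $k_n\le L\gamma$. These are the indices $n<m$, and $\mathcal I\le\frac4{27}\frac mN+o(1)$. It suffices to prove

$$\gamma(N-m)\ge L-O(\log L). \tag{13}$$

If $m<2/\gamma$, this follows from Lemma 2.3. So let $m\ge2/\gamma$.

Set $G=L^2/N$, $\eta=1/(4L^2)$, $\psi(p,q)=q-\eta p^2$ and $K=\{\psi\ge0\}\subset\mathbb R^2$. Let $A$ be the subdifferential of the function equal to $Gq$ on $K$ and to $+\infty$ elsewhere. Its only zero is the origin. Take $x_0=(1/2,\eta/4)$, and denote the first coordinates of $x_n$, $z_n$ and $-v_n$ by $p_n$, $\hat p_n$ and $t_n$.

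The point $x_{n+1}$ is the projection of $z_n-(0,G)$ onto $K$, so

$$g_{n+1}=(2\eta\nu_np_{n+1},\;G-\nu_n),\qquad \nu_n\ge0,\qquad \nu_n\psi(x_{n+1})=0.$$

For $n<N$, both $w_n$ and $z_n$ are convex combinations of $x_0,\dots,x_n$, and $p_{n+1}=\hat p_n/(1+2\eta\nu_n)$. All these points therefore lie in $K$ and have first coordinate in $[0,1/2]$. Since $\psi$ is quadratic,

$$\begin{aligned}\psi(z_n)&=(1-k_n)\psi(x_n)+k_n\psi(w_n)+\eta k_n(1-k_n)t_n^2,\\ \psi(w_{n+1})&=(1-\gamma)\psi(w_n)+\gamma\psi(x_n)+\eta\gamma(1-\gamma)t_n^2.\end{aligned} \tag{14}$$

We claim that $\psi(x_n)=0$ and $p_n\ge\frac12-\frac n{4N}$ for $n\le m$. Assume this up to an index $n<m$. Then $\hat p_n\ge\frac12-\frac n{4N}$ and $\psi(w_n)\le\eta/4$. By (14),

$$0\le\psi(z_n)\le\eta k_n/2\le1/N<G.$$

Thus $z_n-(0,G)\notin K$, and $\psi(x_{n+1})=0$. It follows that

$$G-\nu_n=\psi(z_n)+\eta(\hat p_n^2-p_{n+1}^2)\ge0.$$

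Hence $\hat p_n-p_{n+1}=2\eta\nu_np_{n+1}\le\eta G=1/(4N)$, which proves the claim.

The same identity now gives $G-\nu_n\le2/N\le G/2$. So the first coordinate of $g_{n+1}$ is at least $1/(16N)$ for $n<m$. By (6), $t_n\ge0$ and

$$t_{n+1}\ge(1-2L\gamma)t_n+\frac1{16N}\qquad(n<m).$$

Consequently $t_n\ge1/(64L\Gamma)$ for $1/\gamma\le n\le m$. Applying (14) to the last $\lfloor1/\gamma\rfloor$ indices before $m$, we get $\psi(w_m)\ge c_0L^{-6}$ with an absolute constant $c_0>0$. Applying it to the remaining indices, we get

$$\psi(z_{N-1})\ge k_{N-1}\psi(w_{N-1})\ge c_0L^{-6}k_{N-1}(1-\gamma)^{N-m}.$$

On the other hand, $|g_N|\le3\sqrt L/N<G$ by (7). Hence $\nu_{N-1}>0$ and $\psi(x_N)=0$. As $\psi$ is $2$-Lipschitz on the strip $0\le p\le1/2$, we have $\psi(z_{N-1})\le6\sqrt L/N$. Since $Nk_{N-1}\ge e^L/10$ and $N\gamma^2\to0$, the two estimates imply (13). □

## 3. Asymptotically optimal parameters

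We now take $\alpha=1$ and $\mu=0$, so that $k_n=\theta_n$. For these values, the two conditions on $\theta$ in the proof of [10, Theorem 2.4] reduce to $\theta<2-\gamma$. We assume $\gamma\le1/3$; every nondecreasing sequence in $(0,1)$ is then admissible.

After a translation, $0\in A(0)$ and $|x_0|\le1$. Each step of (5) is nonexpansive for the norm $\max(|x|,|w|)$, so $|x_n|,|w_n|\le1$. All estimates below are uniform in $\mathcal H$, $A$ and $x_0$.

The optimal sequences begin with the value $k_n=\gamma/2$, which maximizes $\pi_n^2(1-\pi_n)$. Let $T$ be the corresponding step of (5), acting on pairs $U=(x,w)$. Write $v=x-w$ and $\|U\|^2=\frac23|x|^2+\frac13|w|^2$. Then

$$\big|\,\|U\|-|w|\,\big|\le|v|,\qquad |x|+\tfrac12|w|\le\tfrac32\|U\|. \tag{15}$$

Since $J$ is nonexpansive, expanding the squares gives

$$\|TU-TU'\|^2\le\|U-U'\|^2-\sigma|v-v'|^2,\qquad \sigma:=\tfrac23\gamma-\tfrac12\gamma^2\ge\tfrac12\gamma. \tag{16}$$

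We first show that an orbit of $T$ soon comes close to a slowly moving one. The second half of the proof is a discrete form of a classical comparison between resolvents and semigroups, see [4].

**Lemma 3.1.** *If $\|U\|\le1$ and $n\ge1$, there is $V$ with $\|V\|\le1$ such that*

$$\|V-T^nU\|\le15\big(e^{-\gamma n/16}+\sqrt{\gamma/n}\big),\qquad \|TV-V\|\le15\sqrt{\gamma/n}.$$

*Proof.* Write $U_i=T^iU=(x_i,w_i)$. Since $T0=0$, (16) gives $\sum_i|v_i|^2\le2/\gamma$. Fix $j\ge1$. By the Cauchy–Schwarz inequality, $\sum_i|w_{i+j}-w_i|^2\le2\gamma j^2$. By (15) and (16), the sequence $D_i=\|U_{i+j}-U_i\|^2$ is nonincreasing and

$$D_{i+1}\le(1-\gamma/4)D_i+\tfrac12\gamma|w_{i+j}-w_i|^2.$$

Thus $D_i\le4e^{-\gamma i/4}+\beta_i$, with $\beta_i\geq 0$ and $\sum_i\beta_i\le4\gamma j^2$. Averaging over $n/2\le i\le n$ yields

$$\|U_{n+j}-U_n\|\le2e^{-\gamma n/16}+3j\sqrt{\gamma/n}.$$

Put $h=\lceil e^{-\gamma n/16}\sqrt{n/\gamma}\,\rceil$ and $\varrho=5h\sqrt{\gamma/n}$. Then $\|U_{n+j}-U_n\|\le\varrho$ for $j\le h$.

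By the contraction principle, there is $V$ with $(h+1)V=U_n+hTV$. It satisfies $\|V\|\le1$ and $\|TV-V\|=\|V-U_n\|/h$. The numbers $t_j=\|V-U_{n+j}\|$ obey $(h+1)t_j\le\varrho+ht_{j-1}$ for $1\le j\le h$. If $t_0\ge\varrho$, this gives

$$t_0-2\varrho\le t_h-\varrho\le\Big(\frac h{h+1}\Big)^h(t_0-\varrho)\le\frac{t_0-\varrho}2.$$

Hence $t_0\le3\varrho$ in all cases, and both estimates follow. □

For slowly moving orbits we can obtain the exact constant. As in the analysis of the proximal point algorithm in [7], each iterate is compared with the solution and with the next iterate.

**Lemma 3.2.** *Suppose that $\gamma\to0$, $\gamma n\to\infty$, $\|V\|\le1$ and $\|TV-V\|=o(\gamma)$. Then*

$$\|T^{n+1}V-T^nV\|^2\le(1+o(1))\frac{3\gamma}{2en}.$$

*Proof.* Write $V_i=T^iV=(x_i,w_i)$, and put

$$f_i=v_{i+1}-v_i,\qquad E_i=\|V_i\|^2,\qquad Y_i=\frac{\sigma n}{\gamma^2}\|V_{i+1}-V_i\|^2.$$

By (16),

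$$E_{i+1}-E_i\le-\sigma|v_i|^2,\qquad Y_{i+1}-Y_i\le-\frac{\sigma^2n}{\gamma^2}|f_i|^2.$$

Hence $\sigma\sum|v_i|^2\le1$ and $\sigma\sum|f_i|^2=o(\gamma^2)$. Also $\gamma|v_i|=|w_{i+1}-w_i|\le\sqrt3\,\|TV-V\|$. Uniformly in $i$, we thus have

$$|v_i|=o(1),\qquad P_i:=\langle v_i,w_i\rangle=o(1),\qquad |w_{i+1}|^2\le E_i+o(1).$$

Let $a(t)=te^{t-1}$ and $b(t)=(1-t)e^{t-1}$. These functions are nonnegative on $[0,1]$ and satisfy $a'=2a+b$ and $b'=-a$. A subscript $i$ on $a$, $a'$ or $b$ denotes the value at $i/n$, and the sums below run over $0\le i<n$.

By (15), $Y_i\le\sigma n(|v_i|+|f_i|/\gamma)^2$. Since $a'$ is increasing, it follows that

$$\sum(a_{i+1}-a_i)Y_i\le\sigma\sum a'_{i+1}|v_i|^2+o(1).$$

Completing a square, we obtain

$$Y_{i+1}-Y_i\le\frac{2\sigma}\gamma\langle f_i,w_{i+1}\rangle+\frac{|w_{i+1}|^2}n=\frac{2\sigma}\gamma(P_{i+1}-P_i)-2\sigma|v_i|^2+\frac{|w_{i+1}|^2}n.$$

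Summation by parts then gives

$$\sum a_{i+1}(Y_{i+1}-Y_i)\le-2\sigma\sum a_{i+1}|v_i|^2+\frac1n\sum a_{i+1}E_i+o(1).$$

Lastly,

$$\sum(b_{i+1}E_{i+1}-b_iE_i)\le-\sigma\sum b_{i+1}|v_i|^2-\frac1n\sum a_{i+1}E_i+o(1).$$

Adding the three summed inequalities, we find $Y_n-E_0/e\le o(1)$. Since $E_0\le1$ and $\sigma\sim2\gamma/3$, the lemma follows. □

It remains to increase $k_n$ without increasing the residual. With the growth used below, (5) takes the form of the dual Halpern recursion of [13], with different coefficients.

**Lemma 3.3.** *Let $k_m=\gamma/2$ and $k_{n+1}=k_n/(1-\gamma)<1$ for $m\le n\le N-2$. Let $U_n=(x_n,w_n)$ satisfy (5) for $n\ge m$. Then, for $m\le l\le N-1$:*

*(i) $k_l|v_l|\le\frac32\|U_{m+1}-U_m\|$.*

*(ii) If $|x_n|\le1$ for $m\le n\le N$, then*

$$|g_N|\le k_l|v_l|+4(k_l+\gamma)e^{-k_l/\gamma}+4e^{-k_{N-1}/\gamma}.$$

*Proof.* Put $Z_n=k_nv_n$. For $m\le n\le N-2$ we have

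$$k_{n+1}-k_n=\gamma k_{n+1},\qquad Z_{n+1}=Z_n+k_{n+1}d_n,\qquad z_{n+1}-z_n=(1-k_{n+1})d_n. \tag{17}$$

Hence $|d_{n+1}|\le(1-k_{n+1})|d_n|$, and $|Z_n|+|d_n|$ is nonincreasing. Since $Z_m=\frac12(w_{m+1}-w_m)$, assertion (i) follows from (15).

For (ii), let $\Omega_n=\max_{n\le i\le N}|x_i-x_n|$. The weights $1-k_j$ are positive and decreasing. For $m\le n\le N-2$ and $n\le i\le N-1$, Abel's inequality therefore gives

$$|x_{i+1}-x_{n+1}|\le|z_i-z_n|=\Big|\sum_{j=n}^{i-1}(1-k_{j+1})d_j\Big|\le(1-k_{n+1})\Omega_n.$$

Thus $\Omega_{n+1}\le(1-k_{n+1})\Omega_n$. Since $\Omega_m\le2$ and $\sum_{j=m+1}^nk_j=k_n/\gamma-\frac12$, we obtain $\Omega_n\le4e^{-k_n/\gamma}$ for $m\le n\le N-1$. Summing by parts in (17),

$$Z_{N-1}-Z_l=k_l(x_{N-1}-x_l)+\gamma\sum_{n=l}^{N-2}k_{n+1}(x_{N-1}-x_n).$$

As $k_{n+1}\Omega_n\le\Omega_n-\Omega_{n+1}$, this vector has norm at most $(k_l+\gamma)\Omega_l$. We conclude with $|g_N|\le|Z_{N-1}|+\Omega_{N-1}$. □

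The main result now follows.

**Theorem 3.4.** *Let (DPM) be run under (3), and let the infima be taken over all admissible parameters, which may depend on $N$. Then:*

*(i)* $\displaystyle\lim_{N\to\infty}\frac N{\sqrt{\log\log N}}\,\inf_{\mathcal S}R_N(\mathcal S)=\sqrt{\frac{27}{2e}}.$

*(ii)* $\displaystyle\lim_{N\to\infty}\frac N{\sqrt{\log\log N}}\,\inf_{\mathcal S}R^{\rm lin}_N(\mathcal S)=\sqrt{\frac{27}{8e}}.$

*Proof. Lower bounds.* Both constants are less than $3$. For (ii) we may therefore assume (8), and the bound follows from (12) and Lemma 2.3.

For (i) we may assume $NR_N(\mathcal S)\le3\sqrt L$ and, after passing to a subsequence, $\Gamma/L\to t\in[1,8]$. Lemmas 2.4 and 2.5 with $u^2=27/(2t)$ give

$$\liminf\frac{(NR_N(\mathcal S))^2}{L}\ge\frac{27}2\exp\Big(-\frac4t\Big(1-\frac1t\Big)\Big)\ge\frac{27}{2e}.$$

*A comparison orbit.* In both constructions below, $L\le\Gamma\le2L$ and $k_n=\gamma/2$ for $n\le N/3$. Put $n_0=\lceil\sqrt L/\gamma\rceil=o(N)$. Apply Lemma 3.1 to $U=(x_0,x_0)$ and $n=n_0$. Let $U'_n=(x'_n,w'_n)$, $n\ge n_0$, be the solution of (5) with $U'_{n_0}=V$. By nonexpansiveness,

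$$\max(|x_n-x'_n|,|w_n-w'_n|)\le\varepsilon:=30\big(e^{-\sqrt L/16}+\gamma\big)=o(L^{-2})\qquad(n\ge n_0). \tag{18}$$

Moreover $\|TV-V\|\le15\gamma L^{-1/4}$, so Lemma 3.2 applies. Whenever $N/3\le n\le N$ and $k_n=\gamma/2$, it gives

$$\tfrac32\|U'_{n+1}-U'_n\|\le(1+o(1))\sqrt{\frac{27\gamma}{8en}}. \tag{19}$$

*Upper bound in (i).* Take

$$\gamma=\frac{2L}N,\qquad m=N-1-\Big\lceil\frac{L+2}\gamma\Big\rceil,\qquad k_n=\frac\gamma2(1-\gamma)^{-\max(n-m,0)}\quad(n<N),$$

and keep $k_n$ constant afterwards. Then $m\sim N/2$ and $k_{N-1}/\gamma\sim\frac12e^2\log N$. In particular $k_{N-1}\to0$, so the choice is admissible for large $N$.

Let $l$ be the first index with $k_l\ge L\gamma$. Then $m<l\le N-1$ and $k_l\le2L\gamma$. We apply in turn Lemma 3.3(ii), estimate (18), Lemma 3.3(i) to the comparison orbit, and (19):

$$|g_N|\le k_l|v_l|+o(1/N)\le k_l|v'_l|+o(1/N)\le(1+o(1))\sqrt{\frac{27\gamma}{8em}}.$$

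The last expression is asymptotic to $\sqrt{27/(2e)}\,\sqrt L/N$.

*Upper bound in (ii).* Let $A$ be linear. Take $\gamma=(L+\sqrt L)/N$ and $m=N-\lceil N/L\rceil$, with

$$k_n=\gamma/2\quad(n<m),\qquad k_n=k:=\frac{3L\log N}N\quad(n\ge m).$$

Put $B=\sqrt{27/(8e)}\,\sqrt L/N$, $r=1-\gamma$ and $p=m-1-n_0\sim N$. By (6), (15) and (19), $|g'_i|\le(1+o(1))B$ for $p<i\le m$. We have $w_m=r^{m-1}x_0+\tilde w$, where

$$\tilde w=\gamma\sum_{i=1}^{m-1}r^{m-1-i}x_i,\qquad \tilde g:=\gamma\sum_{i=1}^{m-1}r^{m-1-i}g_i\in A(\tilde w).$$

In the last sum $g_i=rv_{i-1}-v_i-\frac\gamma2v_{i-1}$, and the first two terms telescope. Hence the part with $i\le p$ has norm at most $6\gamma r^{n_0}=o(1/N)$. The same computation for $g_i-g'_i$, together with (18), shows that replacing $g_i$ by $g'_i$ for $i>p$ changes the sum by at most $6\gamma\varepsilon$. Thus $|\tilde g|\le(1+o(1))B$.

Since $J$ is linear, the orbit from time $m$ on is the sum of the orbits starting at

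$$(x'_m,\tilde w)\qquad\text{and}\qquad(x_m-x'_m,\;r^{m-1}x_0).$$

Both components of the first pair lie in $\mathcal C=\{x:\operatorname{dist}(0,A(x))\le B'\}$ for some $B'=(1+o(1))B$. This set is convex because $A$ is linear. Monotonicity gives $|z-Jz|\le\operatorname{dist}(0,A(z))$, so $J(\mathcal C)\subset\mathcal C$. The first orbit therefore stays in $\mathcal C\times\mathcal C$ and contributes at most $B'$ to $|g_N|$.

Mark the second orbit with double primes. By (5), $\gamma|x''_n|+k|w''_n|$ is nonincreasing. It is thus bounded by

$$\delta:=\gamma\varepsilon+kr^{m-1}=o(1/N),$$

where we used $\gamma m=L+\sqrt L-O(1)$. In particular $\gamma|v''_n|\le\delta$, and

$$|x''_{n+1}|\le(1-k)|x''_n|+\delta,\qquad |d''_{n+1}|\le|(1-k)d''_n+k\gamma v''_n|\le(1-k)|d''_n|+k\delta.$$

Since $(1-k)^{N-1-m}\le N^{-2}$, we conclude that

$$|g''_N|\le|d''_{N-1}|+k|x''_{N-1}|+k|w''_{N-1}|\le3\delta+O(N^{-2}).$$

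Hence $|g_N|\le(1+o(1))B$. □

The factor $\sqrt{\log\log N}$ disappears if $(\theta_n)$ is allowed to decrease. Lieder [9] proved that the Halpern iterates $\hat z_0=x_0$, $\hat z_n=(x_0+nJ\hat z_{n-1})/(n+1)$ satisfy $|\hat z_n-J\hat z_n|\le2/(n+1)$ when $x_0$ is within distance $1$ of a fixed point. Now take $\alpha=1$, $\mu=0$, $\theta_n=1/(n+1)$ and $\gamma=1/(4N^2)$. Then $|w_n-x_0|\le2n\gamma$, and $|z_n-\hat z_n|\le2n\gamma$ by induction. It follows that $|g_N|\le3/N$.

The lower bounds also apply to the saddle point problems considered at the end of [10]. Up to the sign of $\omega$, multiplication by $i\omega$ is the saddle operator of $(p,q)\mapsto\omega pq$. The other examples in Lemmas 2.2–2.5, and their Yosida approximations, are subdifferentials of convex functions, hence saddle operators with a dummy concave variable.

**Conclusion.** For a constant proximal step and a start from rest, Theorem 3.4 gives the asymptotically best worst-case residual available under the convergence theorem of [10]. Enlarging the constant $\theta$ in that theorem cannot improve it. The value is attained by keeping $\theta_n=\gamma/2$ for about half of the run and then letting $\theta_n$ grow geometrically. In contrast with the proximal point algorithm, whose worst case is a rotation [7], linear operators account for only half of this value. The optimal parameters depend on $N$, and variable steps $\lambda_n$ are not covered by our lower bounds.
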